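# A characterization of the rank 1 facets of the complete set packing and set partitioning polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete set packing and set partitioning polytopes are defined by the binary matrix with $n$ rows and all nonzero columns. Facet-inducing multipliers for their rank 1 Chvátal–Gomory cuts were known for $n\le 5$, for clique inequalities and for seven infinite families. For every $n\ge 3$ and every multiplier in $[0,1)^n$ with entry sum at least 1, we give an explicit necessary and sufficient condition for the cut to induce a facet. For multipliers with common denominator $q$, the condition can be tested in $O(nq)$ arithmetic operations. When rational multipliers are encoded in binary, the recognition problem is DP-complete.

*Keywords:* Set packing, Set partitioning, Polyhedral combinatorics, Rank 1 cuts, Facets

## 1. Introduction

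Let $N=\{1,\dots,n\}$, and identify each nonzero binary column with $n$ rows with a nonempty set $S\subseteq N$. With one variable $\lambda_S$ per column, the complete set partitioning and set packing polytopes are

$$CSPP_=(n)=\mathrm{Conv}\Big\{\lambda\in\{0,1\}^{2^n-1}:\sum_{S\ni i}\lambda_S=1,\ i\in N\Big\},$$

$$CSPP_\le(n)=\mathrm{Conv}\Big\{\lambda\in\{0,1\}^{2^n-1}:\sum_{S\ni i}\lambda_S\le 1,\ i\in N\Big\}.$$

The first has dimension $2^n-n-1$ and the second is full-dimensional [2, Lemma 1].

These polytopes arise in column generation, where a cut must assign coefficients to columns that have not been generated yet. For a multiplier $u\in[0,1)^n$, write $u(S)=\sum_{i\in S}u_i$. The associated *rank 1 cut* is

$$\sum_{\emptyset\ne S\subseteq N}\lfloor u(S)\rfloor\,\lambda_S\le\lfloor u(N)\rfloor. \tag{1}$$

Integer parts of multipliers would only add multiples of the rows, and (1) is void if $u(N)<1$. Hence every facet of Chvátal–Gomory rank 1 is induced by a cut (1) with $u(N)\ge1$. Cuts of this kind entered vehicle routing through the subset-row inequalities of Jepsen et al. [7], and their limited-memory versions [10,11] are an important part of exact routing algorithms.

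Pecin et al. [11] computed nine multipliers that generate the rank 1 facets of $CSPP_=(n)$ for $n\le5$. The closest work to ours is that of Bulhões, Pessoa, Protti and Uchoa [2]. They showed that the two polytopes have essentially the same facets. They also characterized the multipliers of the rank 1 maximal clique inequalities, which are facets by a theorem of Padberg [8], and proved that seven infinite families of multipliers induce facets.

Here we decide the facet property for every multiplier, for all $n\ge3$. Section 2 identifies two reasons why (1) can fail to induce a facet. Either the coefficients of two complementary columns do not add up to the right-hand side, or the multiplier has a structure that we call an obstruction. Once the multiplier is sorted, fewer than $\lfloor u(N)\rfloor$ candidate obstructions need to be examined. Our main result, Theorem 1, is that there is no third reason (Sections 3.1 and 3.2).

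Section 3.3 derives large explicit classes of facets. For example, a multiplier with common denominator $q$ and at least $q+2$ nonzero entries induces a facet whenever its numerators add up to $-1$ modulo $q$. Section 3.4 gives an $O(nq)$ recognition algorithm and proves DP-completeness for binary input.

Our starting point, Lemma 1, is an instance of the classical method of testing a facet of a master polyhedron through its additivity relations [1,4,5]. In game-theoretic terms, it asks whether $S\mapsto\lfloor u(S)\rfloor$ is an extreme constant-sum superadditive game. Extreme games are studied in [6,12], but we know of no characterization in that literature covering arbitrary $u$.

## 2. Properties

Throughout, $n\ge3$, $u\in[0,1)^n$, and

$$v(S)=\lfloor u(S)\rfloor,\qquad \beta=v(N)\ge1.$$

The function $v$ is monotone, superadditive and zero on singletons. We write $S+i$ and $S-i$ for adding and removing a row. For a real number $t$, let $\langle t\rangle=t-\lfloor t\rfloor$, and let $\|t\|$ be the distance from $t$ to the nearest integer.

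**Definition 1.** The multiplier $u$ is *complementary* if $v(S)+v(N\setminus S)=\beta$ for all $S\subseteq N$. Equivalently, $\langle u(S)\rangle\le\langle u(N)\rangle$ for all $S\subseteq N$.

A *triple* is an ordered partition $(A,B,C)$ of $N$ into three possibly empty parts. For $y:2^N\to\mathbb R$, put

$$\Delta y(A,B,C)=y(N)-y(A)-y(B)-y(C).$$

A triple is *tight* if $\Delta v=0$ on it. Let $Y(u)$ be the linear space of all $y$ that vanish on singletons and satisfy $\Delta y=0$ on every tight triple. It contains $v$.

Suppose that $u$ is complementary. Then every triple with an empty part is tight. So each $y\in Y(u)$ satisfies $y(\emptyset)=0$, $y(S)+y(N\setminus S)=y(N)$, and

$$\Delta y(A,B,C)=y(A\cup B)-y(A)-y(B). \tag{2}$$

In particular, $\Delta v$ takes only the values 0 and 1. Moreover, for disjoint $A$ and $B$,

$$v(A\cup B)=v(A)+v(B)\ \Longrightarrow\ y(A\cup B)=y(A)+y(B). \tag{3}$$

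As a special case, $v(S+i)=v(S)$ implies $y(S+i)=y(S)$.

**Lemma 1.** *For each of the two polytopes, (1) induces a facet iff $u$ is complementary and $Y(u)=\mathbb Rv$.*

**Proof.** Let $F$ be the face induced by (1). It contains the solution $\{N\}$ and does not contain the partition into singletons.

Suppose that $v(S)+v(N\setminus S)<\beta$. Since $n\ge3$, we may assume $|S|\ge2$. By superadditivity, no solution in $F$ uses $S$. Thus $F$ lies in the proper face $\lambda_S=0$. The inclusion is strict, because that face contains the partition into singletons. So $F$ is not a facet.

Now let $u$ be complementary. The face $F$ is a facet iff every equation $\sum_S y(S)\lambda_S=y_0$ valid on $F$ is a linear combination of the equality version of (1) and, for $CSPP_=(n)$, the row equations.

For $CSPP_=(n)$, subtract row equations to make $y$ vanish on singletons. For $CSPP_\le(n)$ this holds already, since both $\{N-i\}$ and $\{N-i,\{i\}\}$ lie in $F$. Set $y(\emptyset)=0$. The solution $\{N\}$ gives $y_0=y(N)$. The nonempty parts of a tight triple form a solution in $F$, so $y\in Y(u)$.

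Conversely, let $y\in Y(u)$. Take a solution in $F$ and complete it with singletons to a partition $S_1,\dots,S_r$. Since $\sum_jv(S_j)=v(N)$, superadditivity holds with equality each time $S_j$ is added to $S_1\cup\dots\cup S_{j-1}$. By (3), $\sum_jy(S_j)=y(N)$. So $y$ defines an equation valid on $F$.

Finally, a combination of (1) and the rows that has zero singleton coefficients is a multiple of (1). □

We next describe a structure that forces $Y(u)\neq\mathbb Rv$. A set $S$ *splits* $M$ if $S\cap M$ is neither $\emptyset$ nor $M$.

**Definition 2.** An *obstruction* is a pair $(M,D)$ of disjoint subsets of $N$, with $|M|\ge2$ and $1\le|D|<\beta$, such that

$$v(S)=v(S\cap M)+|S\cap D| \tag{4}$$

for every $S$ that splits $M$.

For disjoint $M$ and $D$, we write $P=N\setminus(M\cup D)$ and $\delta(D)=\sum_{k\in D}(1-u_k)$. Lemmas 2 to 4 collect the properties of obstructions.

**Lemma 2.** *Let $u$ be complementary, let $M$ and $D$ be disjoint, and let $\emptyset\ne A\subsetneq M$. Then (4) holds for all $S$ with $S\cap M=A$ iff*

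$$\delta(D)\le\langle u(A)\rangle<1-u(P). \tag{5}$$

*In that case, (4) also holds whenever $S\cap M=M\setminus A$, and*

$$v(A)+v(M\setminus A)=\beta-|D|. \tag{6}$$

**Proof.** If $S\cap M=A$, then $v(S)=\lfloor u(A)+u(S\cap P)-\delta(S\cap D)\rfloor+|S\cap D|$. This gives the equivalence.

If (5) holds and $S\cap M=M\setminus A$, then

$$v(S)=\beta-v(N\setminus S)=\beta-v(A)-|D|+|S\cap D|.$$

Taking $S=M\setminus A$ gives (6), and (4) follows. □

**Lemma 3.** *If $u$ is complementary and has an obstruction, then $Y(u)\ne\mathbb Rv$.*

**Proof.** Given an obstruction $(M,D)$, define $y(S)=\beta-|D|$ if $M\subseteq S$, and $y(S)=v(S\cap M)$ otherwise. This function vanishes on singletons.

If all three parts of a triple meet $M$, then $\Delta y=\Delta v$ by (4). Otherwise, either one part contains $M$ or (6) applies, and $\Delta y=0$. Hence $y\in Y(u)$.

For $i\in M$ and $k\in D$, we have $y(\{i,k\})=0$ and $v(\{i,k\})=1$. Since $y(N)>0$, the function $y$ is not a multiple of $v$. □

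**Lemma 4.** *Let $u$ be complementary, with $u_1\ge\dots\ge u_n$. If $u$ has an obstruction, then it has one of the form $D=\{1,\dots,a\}$, $M=\{i>a:u_i\ge\delta(D)\}$.*

**Proof.** Choose an obstruction with $u(D)$ maximum and, subject to this, with $|M|$ maximum. By (5), we have $\delta(D)+u(P)<1$, and $\delta(D)\le u_i<1-u(P)$ for all $i\in M$.

Suppose that some $j\in P$ has $u_j\ge\delta(D)$. The pair $(M+j,D)$ satisfies (5) for $\{j\}$ and for all nonempty proper subsets of $M$. Up to complementation, these are all the nonempty proper subsets of $M+j$. By Lemma 2 the pair is an obstruction, contrary to the choice of $M$. Hence $M=\{i\notin D:u_i\ge\delta(D)\}$.

Suppose next that $u_i>u_k$ for some $i\notin D$ and $k\in D$. Since $u(P)<1-\delta(D)\le u_k$, we have $i\in M$. Put $M'=M-i+k$ and $D'=D-k+i$. Then

$$\delta(D')=\delta(D)-u_i+u_k\le u_k<1-u(P).$$

So $(M',D')$ satisfies (5) for $\{k\}$. As $\delta(D')<\delta(D)$, it also satisfies (5) for all nonempty proper subsets of $M-i$. By Lemma 2 it is an obstruction, contrary to the choice of $D$.

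Thus $D$ consists of rows with the largest multipliers. Permuting rows with equal multipliers finishes the proof. □

## 3. Rank 1 facets

When $u_1\ge\dots\ge u_n$, define for each integer $a$ with $1\le a<\beta$

$$\delta_a=\sum_{i\le a}(1-u_i),\qquad M_a=\{i>a:u_i\ge\delta_a\},\qquad \rho_a=\sum_{i>a,\ u_i<\delta_a}u_i.$$

**Theorem 1.** *Let $n\ge3$, $1>u_1\ge\dots\ge u_n\ge0$ and $\beta=\lfloor u(N)\rfloor\ge1$. For each of $CSPP_=(n)$ and $CSPP_\le(n)$, the cut (1) induces a facet iff both of the following conditions hold.*

*(C1) Every $S\subseteq N$ satisfies $\langle u(S)\rangle\le\langle u(N)\rangle$.*

*(C2) For each $a\in\{1,\dots,\beta-1\}$ with $|M_a|\ge2$, some nonempty $A\subsetneq M_a$ satisfies $\langle u(A)\rangle<\delta_a$ or $\langle u(A)\rangle\ge1-\rho_a$.*

For $\beta=1$, condition (C2) is vacuous; this is the clique case treated in [2].

Condition (C1) says that $u$ is complementary. Given (C1), Lemmas 2 and 4 show that (C2) says that $u$ has no obstruction. By Lemmas 1 and 3, the two conditions are necessary. Their sufficiency follows from Lemma 1 and the next statement, in which $u$ need not be sorted.

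**Proposition 1.** *If $u$ is complementary and has no obstruction, then $Y(u)=\mathbb Rv$.*

The proof has two steps. Given $y\in Y(u)$, we first subtract a multiple of $v$ so that $y$ no longer depends on one particular row. If the result is nonzero, we then show that the rows on which it does not depend yield an obstruction.

### 3.1. Eliminating one row

Assume the hypotheses of Proposition 1. We begin with two reductions.

If $\beta=1$, then (3) shows that each $y\in Y(u)$ vanishes on the sets with $v(S)=0$. It therefore equals $y(N)$ on their complements, and $y=y(N)v$. So we assume $\beta\ge2$.

Call a row $k$ *idle* if $v(S+k)=v(S)$ for all $S\not\ni k$. Deleting an idle row preserves $\beta$ and complementarity, and these force at least three rows to remain. It creates no obstruction, since an obstruction of the shorter multiplier is also one of $u$. By (3), each $y\in Y(u)$ is determined by its restriction to subsets of $N-k$, and this restriction belongs to the space of the shorter multiplier. So we also assume that no row is idle.

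It is convenient to represent $v$ by a point of the hyperplane

$$H=\{w\in\mathbb R^N:w(N)=\beta+1\}.$$

Add the same positive constant to all entries of $u$ to obtain $g\in H$. For $\emptyset\ne S\subsetneq N$, we have $g(S)>v(S)$ and $g(N\setminus S)>v(N\setminus S)=\beta-v(S)$. Hence

$$v(S)<g(S)<v(S)+1\qquad(\emptyset\ne S\subsetneq N). \tag{7}$$

Since $n\ge3$, a small perturbation inside $H$ preserves (7) and makes the numbers $\|g_i\|$ distinct. Let $e$ be the row minimizing $\|g_i\|$, and put

$$\eta=\|g_e\|,\qquad E=N-e,\qquad x(S)=\langle g(S)\rangle.$$

Then $0<\eta<1/2$ and

$$\eta<x(\{k\})<1-\eta\qquad(k\in E). \tag{8}$$

For $y\in Y(u)$ and disjoint nonempty sets $A,B$, we have

$$x(A)+x(B)\le1\ \Longrightarrow\ y(A\cup B)=y(A)+y(B). \tag{9}$$

Indeed, this is clear if $A\cup B=N$. Otherwise (7) makes the inequality strict, and (3) applies.

**Definition 3.** Let $y\in Y(u)$. A triple is *active* if $\Delta y\ne0$ on it, and a set is *active* if it is a part of an active triple. A row $k$ is *neutral* for $y$ if

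- $y(S+k)=y(S)$ for all $S\not\ni k$, and
- $v(S+k)-v(S)$ has the same value $\sigma_k\in\{0,1\}$ for all active sets $S\not\ni k$.

Every active triple has $\Delta v=1$ and three nonempty parts.

Call $S\subseteq E$ *pivotal* if $v(S+e)=v(S)+1$, or equivalently if $x(S)>1-g_e$. Neither $\emptyset$ nor $E$ is pivotal. For fixed $y\in Y(u)$ and $S\subseteq E$, put

$$c(S)=y(S+e)-y(S)=y(N)-y(S)-y(E\setminus S).$$

The last expression is symmetric in $S$ and $E\setminus S$. Thus $c(S)=c(E\setminus S)$ and, taking $y=v$, the set $S$ is pivotal iff $E\setminus S$ is. By (3), $c$ vanishes on nonpivotal sets. Therefore, if $c$ has a constant value $c_0$ on pivotal sets, then $y-c_0v$ satisfies the first neutrality condition at $e$.

For the second condition we use the following observation.

(∗) *Suppose that $y(S+e)=y(S)$ for all $S\subseteq E$. Then every active set $A_1\subseteq E$ belongs to a partition $(A_1,A_2,A_3)$ of $E$ into nonempty sets such that adding $e$ to any one part gives an active triple. Either all three parts are pivotal, or none is.*

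To see this, note that moving $e$ between the parts of an active triple does not change $\Delta y$. The three resulting triples are thus active, so they have nonempty parts and $\Delta v=1$. It follows that $v(A_j+e)-v(A_j)$ does not depend on $j$.

**Lemma 5.** *If $g_e=1-\eta$, then for every $y\in Y(u)$ there is a number $c_0$ such that $e$ is neutral for $y-c_0v$.*

**Proof.** Here $x(E)=\eta$, and $S$ is pivotal iff $x(S)>\eta$. For disjoint pivotal sets $A,B$, we claim that

$$x(A)+x(B)\le1+\eta\ \Longrightarrow\ c(A)=c(B). \tag{10}$$

Indeed, $x(A+e)=x(A)-\eta$ and $x(B+e)=x(B)-\eta$. By (9), both $y(A+e)+y(B)$ and $y(A)+y(B+e)$ equal $y((A\cup B)+e)$.

Since $\beta\ge2$ and $(E,\{e\})$ is not an obstruction, $E$ has a partition into two nonempty nonpivotal sets $X_1,X_2$. The numbers $\xi_j=x(X_j)$ are positive, and $\xi_1+\xi_2=\eta$. Call $A\subseteq X_j$ *central* if

$$\eta<x(A)<1-\eta+\xi_j.$$

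Central sets are pivotal, and every singleton of $E$ is central by (8).

If $A\subseteq X_j$ is central, then $x(X_j\setminus A)=1+\xi_j-x(A)$, so $X_j\setminus A$ is central too. These two sets have the same $c$-value by (10), and one of them has $x$-value at most $(1+\eta)/2$. Applying (10) again, every central subset of $X_1$ has the same $c$-value as every central subset of $X_2$. Hence $c$ has a common value $c_0$ on all central sets.

Let $S$ be pivotal and $S'=E\setminus S$, so that $x(S)+x(S')=1+\eta$. Suppose first that $S\cap X_j$ is central for some $j$. Then $S'\cap X_j$ is central, and

$$[x(S)+x(S'\cap X_j)]+[x(S')+x(S\cap X_j)]=2+\eta+\xi_j\le2(1+\eta).$$

So (10) applies to one of the two pairs, and $c(S)=c(S')=c_0$.

Otherwise, for $j=1,2$, the number $g(S\cap X_j)$ is congruent modulo 1 to a number in $[\xi_j-\eta,\eta]$. Hence $g(S)$ is congruent to a number in $[-\eta,2\eta]$. This means that $x(S)\le2\eta$ or $x(S)\ge1-\eta$, and in the latter case $x(S')\le2\eta$. Thus one of $S,S'$ has $x$-value at most $2\eta$. By (8), we can apply (10) to that set and a singleton of the other. Again $c(S)=c_0$.

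Replace $y$ by $y-c_0v$ and consider a partition as in (∗). If its parts were nonpivotal, then $x(A_1)+x(A_2)\le2\eta<1$. By (9) and (2), the triple $(A_1,A_2,A_3+e)$ would not be active. So all active subsets of $E$ are pivotal, and $e$ is neutral with $\sigma_e=1$. □

**Lemma 6.** *If $g_e=\eta$, then for every $y\in Y(u)$ there is a number $c_0$ such that $e$ is neutral for $y-c_0v$.*

**Proof.** Put $d(S)=1-x(S)$. A set $S\subseteq E$ is pivotal iff $d(S)<\eta$, and then $d(S)+d(E\setminus S)=\eta$. By (8), no singleton is pivotal. From (9) we obtain

$$\emptyset\ne I\subseteq A\subseteq E,\quad d(I)>d(A)\ \Longrightarrow\ y(A)=y(I)+y(A\setminus I). \tag{11}$$

We first prove that, for disjoint pivotal sets $I,J$,

$$d(I)+d(J)<\eta\ \Longrightarrow\ y(I\cup J)=y(I)+y(J)+c(J). \tag{12}$$

Under this hypothesis $I\cup J$ is pivotal. Choose $k\in I$ and let $I_0=I-k$, which is nonempty. By (11) and (8), $y(I)=y(I_0)$ and $y(I\cup J)=y(I_0\cup J)$.

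Removing $k$ decreases the $x$-values of $I$ and $I\cup J$ by $x(\{k\})>\eta$. So $x(I_0)<1-\eta$, and $I_0\cup J$ is not pivotal. Also $x(J+e)<\eta$. Therefore (9) gives

$$y(I_0\cup J)=y((I_0\cup J)+e)=y(I_0)+y(J+e),$$

which proves (12).

Next, any two disjoint pivotal sets $I,J$ satisfy $c(I)=c(J)$:

- If $d(I)+d(J)<\eta$, use (12) in both orders.
- If $d(I)+d(J)=\eta$, then $g((I\cup J)+e)$ is an integer, so $J=E\setminus I$ by (7).
- If $d(I)+d(J)>\eta$, then $d(I)>d(E\setminus J)$ and $d(J)>d(E\setminus I)$. By (11), both $c(I)$ and $c(J)$ equal $y(N)-y(I)-y(J)-y(E\setminus(I\cup J))$.

Now let $A,B$ be arbitrary pivotal sets. Consider the four cells $A\cap B$, $A\setminus B$, $B\setminus A$ and $E\setminus(A\cup B)$. If some cell is pivotal, it is disjoint from one of $A,E\setminus A$ and from one of $B,E\setminus B$, so $c(A)=c(B)$. If no cell is pivotal, apply (11) to each of $A$, $E\setminus A$, $B$ and $E\setminus B$. Both $c(A)$ and $c(B)$ then equal $y(N)$ minus the sum of $y$ over the four cells. Thus $c$ has a constant value $c_0$ on pivotal sets.

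Replace $y$ by $y-c_0v$, so that $c=0$, and consider a partition as in (∗). Suppose that its parts are pivotal. Then $A_1\cup A_2=E\setminus A_3$ is pivotal too. Since $2\eta<1$, we get $d(A_1)+d(A_2)=d(A_1\cup A_2)<\eta$. By (12) and (2), the triple $(A_1,A_2,A_3+e)$ is not active, a contradiction. So no active subset of $E$ is pivotal, and $e$ is neutral with $\sigma_e=0$. □

### 3.2. From neutral rows to an obstruction

Fix a nonzero $y\in Y(u)$. It has an active triple, since otherwise it would be additive by (2), and hence zero. Define

$$W=\{w\in H:\ v(S)<w(S)<v(S)+1\text{ for all active sets }S\}.$$

This set is convex and contains $g$.

**Lemma 7.** *Let $\emptyset\ne K\subsetneq N$ and $L=N\setminus K$. If $w(K)$ is an integer for some $w\in W$, then all rows of $K$ are neutral or all rows of $L$ are neutral.*

**Proof.** In this proof, put $d(S)=1-\langle w(S)\rangle$. Active sets have noninteger $w$-weight, so neither $K$ nor $L$ is active. On an active triple, the values of $v$ add up to $\beta-1$ and those of $w$ add up to $\beta+1$. Hence

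$$d(S_1)+d(S_2)+d(S_3)=1\quad\text{for every active triple }(S_1,S_2,S_3). \tag{13}$$

We first show that

$$y(S)=y(S\cap K)+y(S\cap L)\qquad(S\subseteq N). \tag{14}$$

Put $A=S\cap K$, $A'=K\setminus S$, $B=S\cap L$ and $B'=L\setminus S$. The triples $(A,A',L)$ and $(B,B',K)$ are not active, so

$$y(K)=y(A)+y(A'),\qquad y(L)=y(B)+y(B'). \tag{15}$$

It follows that $\Delta y(A,B,N\setminus S)+\Delta y(A',B',S)=0$. If (14) fails, both of these triples are active. Then (13) gives $d(A)+d(B)<1$ and $d(A')+d(B')<1$. But $w(K)$ and $w(L)$ are integers, so $d(A)+d(A')=d(B)+d(B')=1$. This contradiction proves (14).

Call a partition $(A_1,A_2,A_3)$ of $K$ *active* if $y(K)\ne\sum_jy(A_j)$, and likewise for $L$. By (15), an active partition has no empty part.

Let $(A_1,A_2,A_3)$ be an active partition of $K$, numbered so that the values $a_j=d(A_j)$ satisfy $a_1\le a_2\le a_3$. By (14) and (15), the triple

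$$(A_1\cup B,\ A_2\cup(L\setminus B),\ A_3)$$

is active for every $B\subseteq L$. Taking $B=\emptyset$ gives $a_1+a_2+a_3=1$. In particular, $0<a_1\le1/3$, $a_2<1/2$, and $\|w(A_j)\|\ge a_1$ for all $j$. We claim that

$$\|w(B)\|<a_1\qquad(B\subseteq L). \tag{16}$$

Suppose not. Replacing $B$ by $L\setminus B$ if necessary, we have $a_1\le\langle w(B)\rangle\le1/2$. The first inequality is strict, because $w(A_1\cup B)$ is not an integer. Therefore

$$d(A_1\cup B)+d(A_3)=1+a_1-\langle w(B)\rangle+a_3=2-a_2-\langle w(B)\rangle>1.$$

This contradicts (13) and proves (16).

By (14), at least one of $K,L$ has an active partition. They cannot both have one. Indeed, if the smallest $d$-values in two such partitions were $a_1$ and $b_1$, then (16) would give $b_1<a_1$ and, symmetrically, $a_1<b_1$.

Say that $L$ has no active partition. Then $y$ is additive on the subsets of $L$, and so it vanishes on them. By (14), $y(S)=y(S\cap K)$ for all $S$. This is the first neutrality condition for every $k\in L$.

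For the second condition, let $r(B)$ be the integer nearest to $w(B)$, for $B\subseteq L$. By (16), $|w(B)-r(B)|<1/3$. So for $k\in L\setminus B$, the integer $r(B+k)-r(B)-r(\{k\})$ has absolute value less than 1, and is zero.

Let $S$ be active and $k\in L\setminus S$. Then $S+k$ is active too, and $A=S\cap K$ is a part of an active partition of $K$. By (16) for that partition, $\|w(B)\|<\|w(A)\|$ for all $B\subseteq L$. Hence $\lfloor w(A\cup B)\rfloor=\lfloor w(A)\rfloor+r(B)$, and

$$v(S+k)-v(S)=\lfloor w(S+k)\rfloor-\lfloor w(S)\rfloor=r(\{k\}).$$

This value does not depend on $S$, so $k$ is neutral. □

**Proof of Proposition 1.** Suppose that $y\in Y(u)\setminus\mathbb Rv$. By Lemmas 5 and 6, after subtracting a multiple of $v$, we may assume that $e$ is neutral for $y$. We still have $y\neq0$. Let $T$ be the set of neutral rows, and put

$$M=N\setminus T,\qquad D=\{k\in T:\sigma_k=1\}.$$

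We show that $(M,D)$ is an obstruction.

Moving rows of $T$ between the parts of a triple does not change $\Delta y$. So if $S$ is active, then $(S\cap M)\cup T'$ is active for every $T'\subseteq T$. Adding the rows of $S\cap T$ to $S\cap M$ one at a time shows that (4) holds for every active set $S$.

Every active set meets $M$, because $\emptyset$ is not active. Hence $|M|\ge3$. Summing (4) over the parts of an active triple gives $|D|\le\beta-1$.

To extend (4) to all sets that split $M$, fix $\emptyset\ne A\subsetneq M$ and $T'\subseteq T$. Choose $i\in A$ and $j\in M\setminus A$. Define $w\in H$ by $w_k=\sigma_k$ for $k\in T$, by

$$w_i=g_i+\sum_{k\in T'}(g_k-\sigma_k),\qquad w_j=g_j+\sum_{k\in T\setminus T'}(g_k-\sigma_k),$$

and by $w_l=g_l$ for all other rows $l$.

Given an active set $S$, form $S^*$ from $S\cap M$ by adding $T'$ if $i\in S$, and adding $T\setminus T'$ if $j\in S$. Then $S^*$ is active, and

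$$w(S)=g(S^*)-|S^*\cap D|+|S\cap D|.$$

By (4) for $S$ and $S^*$, we get $w(S)-v(S)=g(S^*)-v(S^*)\in(0,1)$. Thus $w\in W$.

Both $A$ and $N\setminus A$ contain a row that is not neutral. By Lemma 7, no point of the segment from $g$ to $w$ gives $A$ an integer weight. Consequently,

$$v(A)=\lfloor g(A)\rfloor=\lfloor w(A)\rfloor=v(A\cup T')-|T'\cap D|.$$

So (4) holds for every set that splits $M$.

It remains to show that $D\ne\emptyset$. Suppose otherwise. Then $v(S)=v(S\cap M)$ whenever $S$ splits $M$. For $S\subseteq T$ and $i\in M$, it follows that $v(S)\le v(S+i)=0$. By complementarity, $v(S)=\beta$ whenever $M\subseteq S$. Thus $v(S)$ always depends only on $S\cap M$, and the row $e\in T$ is idle, contrary to our assumption.

Hence $(M,D)$ is an obstruction, a contradiction. This proves Proposition 1, and with it Theorem 1. □

### 3.3. Families of facets

We write $u=p/q$ when $u_i=p_i/q$ for integers $0\le p_i<q$. If $p(N)\equiv-1\pmod q$, then (C1) holds automatically. In two broad situations, (C2) is redundant.

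**Corollary 1.** *Let $n\ge3$, $u\in[0,1)^n$ and $u(N)\ge1$. Suppose that*

*(a) the two largest entries of $u$ add up to at most 1, or*

*(b) $u=p/q$ has at least $q+2$ nonzero entries.*

*Then (1) induces a facet of both polytopes iff (C1) holds. In particular, it does so if $u=p/q$ and $p(N)\equiv-1\pmod q$. In case (b) with $q$ prime, this congruence is also necessary.*

**Proof.** Suppose that $u$ is complementary and has an obstruction $(M,D)$.

In case (a), every $i\in M$ has $u_i\le\delta(D)$. For $i\in A\subsetneq M$, inequality (5) gives $\langle u(A)\rangle\ge u_i$, so $v(A)=v(A-i)$. Hence $v$ vanishes on all proper subsets of $M$. This contradicts (6), as $|D|<\beta$.

In case (b), take a chain of $|M|-1$ nonempty proper subsets of $M$. By (5), the difference of two members of the chain has noninteger weight. So the fractional parts of their weights are distinct multiples of $1/q$ in $[\delta(D),1-u(P))$. Therefore

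$$|M|-1\le q-q\,\delta(D)-q\,u(P).$$

Moreover, $|D|\le q\,\delta(D)$, and $P$ contains at most $q\,u(P)$ rows with nonzero multiplier. So $u$ has at most $q+1$ nonzero entries, a contradiction.

Finally, let $q$ be prime. Each additional nonzero $p_i$ enlarges the set of subset sums modulo $q$, unless that set already contains all residues. In case (b) the residue $q-1$ therefore occurs, and (C1) forces $p(N)\equiv-1\pmod q$. □

The bound $q+2$ is best possible for every $q\ge3$. The multiplier with $q+1$ entries equal to $(q-1)/q$ satisfies (C1) and has $\beta=q-1$. It violates (C2) for $a=1$: here $\delta_1=1/q$, $\rho_1=0$, and $\langle u(A)\rangle=1-|A|/q\ge1/q$ for all nonempty $A\subsetneq M_1$.

It is not enough to test $a=1$. The multiplier $(13,13,10,10,10,3)/15$ satisfies (C1) and has $\beta=3$. It passes the test for $a=1$, since rows 2 and 6 have total weight $16/15$ and $\delta_1=2/15$. For $a=2$, we have $M_2=\{3,4,5\}$, $\delta_2=4/15$ and $\rho_2=3/15$. The only fractional parts available are $5/15$ and $10/15$, so the cut does not induce a facet.

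### 3.4. Recognizing facets

The class DP, introduced by Papadimitriou and Yannakakis [9], consists of the intersections of a language in NP with a language in coNP.

**Theorem 2.** *Consider the problem of deciding, for $n\ge3$ and a rational multiplier $u=p/q\in[0,1)^n$ with $u(N)\ge1$, whether (1) induces a facet of $CSPP_=(n)$, or equivalently of $CSPP_\le(n)$.*

*(a) The problem can be solved in $O(nq)$ arithmetic operations.*

*(b) With $p$ and $q$ encoded in binary, it is DP-complete, even when restricted to $\beta=2$.*

**Proof.** (a) Sort the entries by counting sort. For nonempty $M$, let $R(M)$ be the set of residues $p(A)\bmod q$ over all $\emptyset\ne A\subsetneq M$. It is empty if $|M|=1$. For $i\notin M$, working modulo $q$,

$$R(M+i)=R(M)\cup\{r+p_i:r\in R(M)\}\cup\{p_i,\,p(M)\}.$$

So adding a row takes $O(q)$ operations. Condition (C1) can be read from $R(N)$. The sets $M_a$ are nested intervals, with $M_1\supseteq\dots\supseteq M_{\beta-1}$. One further pass, adding each row at most once, computes $R(M_a)$ for all nonempty $M_a$. Each test in (C2) then takes $O(q)$ operations.

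(b) Condition (C1) is in coNP and condition (C2) is in NP, so the problem is in DP.

Subset Sum with positive integers is NP-complete [3]. It is therefore DP-hard to decide, for two instances $I$ and $J$, whether $I$ is feasible and $J$ is infeasible. Let $I$ have items $s_i$ and target $s$, and let $J$ have items $t_j$ and target $t$. Put

$$\Lambda=1+s+\sum_is_i,\qquad \Gamma=4\Lambda\Big(1+t+\sum_jt_j\Big),\qquad \tau=\Gamma+4s+4\Lambda t.$$

Form a list consisting of the numbers $4s_i$, the numbers $4\Lambda t_j$, and two selectors $\Gamma+4\Lambda t$ and $\Gamma+4s+1$. A sublist with sum in $\{\tau-1,\tau,\tau+1\}$ contains exactly one selector. Considering residues modulo 4 and using the choice of $\Lambda$, we find that:

- $\tau$ is a sublist sum iff $I$ is feasible;
- $\tau+1$ is a sublist sum iff $J$ is feasible;
- $\tau-1$ is not a sublist sum.

Let $C$ be the total of the list, and put $q=4C$. Append the numbers $q-\tau$ and $q-C+\tau$. The new list has total $2q$, and its entries lie in $[2,q-2]$. A sublist with sum in $\{q-1,q,q+1\}$ contains exactly one appended number, and after complementation we may assume that this number is $q-\tau$. Hence $q$ is a sublist sum iff $I$ is feasible, and each of $q-1$ and $q+1$ is a sublist sum iff $J$ is feasible.

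Let $p_1=q-2$, and let $p_2,\dots,p_n$ be the new list in nonincreasing order. Then $p(N)=3q-2$ and $\beta=2$.

Condition (C1) fails iff some $S$ has $p(S)\equiv-1\pmod q$, that is, iff some sublist sum is congruent to $\pm1$. The sums $1$ and $2q-1$ are impossible. So (C1) holds iff $J$ is infeasible.

In (C2) we have $\delta_1=2/q$, $M_1=N\setminus\{1\}$ and $\rho_1=0$. The condition therefore asks for a sublist with sum $q$ or $q+1$. When $J$ is infeasible, such a sublist exists iff $I$ is feasible. By Theorem 1, the cut induces a facet iff $I$ is feasible and $J$ is infeasible. □
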